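# Sparse Representation with an Overestimated Source Number: the Threshold $m^2/k$ and the Phases Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimum $l^1$-norm factorization of a mixture of $m$ sources, at most $k$ of them active at a time, when the basis matrix has $m'\ge m$ unit columns. The results are asymptotic ($k\to\infty$, $k/m\to0$). They assume a mixing matrix with a restricted isometry property, well-spread random supports and enough samples. The nonzero source values are arbitrary apart from a second-moment condition. First, we show that the optimal cost falls in steps as $m'$ grows. For fixed $r$ and $m^r/k^{r-1}\ll m'\ll m^{r+1}/k^r$, it is asymptotically $1/\sqrt r$ times the cost of the true sources. Moreover, every near-optimal factorization puts almost all its weight on columns close to signed, equal-weight sums of exactly $r$ true columns. Next, we determine how far the source number can be overestimated in blind source separation. After nearly parallel columns are merged, the sources are recovered with vanishing relative $l^1$ error if and only if $m'=o(m^2/k)$. Finally, the same phases are obtained for $l^1$-penalized sparse coding.

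## 1 Introduction

Learning a basis in which data have coefficients of small $l^1$ norm is a standard approach to sparse coding [2] and to blind source separation (BSS) with more sources than sensors [3]. The source number is usually unknown. Li, Cichocki, Amari, Shishkin, Cao and Gu [1] singled out this difficulty and recommended estimating too many columns on purpose. Their Theorem 4 asserts that the surplus columns receive almost no weight in the $l^1$-norm solution, and it places no limit on their number.

Most later theory takes the source number as known. Local optimality of the true basis was proved in [4, 5], and uniqueness of the sharp local minimum for square bases in [6]. Global identifiability for criteria involving a matrix volume was obtained in [7, 8]. For oversized bases, [9] bounds the recovery error by a risk and leaves open what determines the best size. Rigidity of features under a hard sparsity constraint is studied in [10].

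It is also known that a surplus can do harm. The sum of two orthogonal unit columns costs $2$, but only $\sqrt2$ if it has a column of its own. Such composite columns are observed in sparse autoencoders [11], and in the limit of large width the optimal columns align with individual data points [12]. To our knowledge, two problems remain open: 1) how large the surplus can be before the sources are lost; 2) what the optimal factorization is between that point and the limit of large width.

The present paper treats both problems for the model

$$X=AS. \tag{1}$$

Here $X\in R^{n\times N}$ is observed, $A=[a_1,\dots,a_m]$ is the unknown mixing matrix, and $S=[s_1,\dots,s_N]\in R^{m\times N}$ is the unknown source matrix. For a matrix $U$, $\|U\|_1$ is the sum of the absolute values of its entries, and $U_\Omega$ is $U$ with the entries outside $\Omega$ set to zero. We consider a sequence of problems and put $p=k/m$ and $\ell=\ln(1/p)$.

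**Assumption 1:** For a constant $\kappa\ge1$:

1. $k\to\infty$ and $p\to0$.
2. The columns of $A$ are unit vectors. There are $\delta\to0$ and integers $K\le m$ with $K/(k\ell)\to\infty$ such that $(1-\delta)\|f\|_2^2\le\|Af\|_2^2\le(1+\delta)\|f\|_2^2$ whenever $f$ has at most $K$ nonzero entries.
3. $S$ vanishes outside a random set $\Omega\subset[m]\times[N]$. Each active set $\Omega_t=\{i:(i,t)\in\Omega\}$ has at most $k$ elements, and $P(\Gamma\subset\Omega)\le(\kappa p)^{|\Gamma|}$ for every $\Gamma\subset[m]\times[N]$.
4. With probability tending to one, $\|S\|_1=Nk$ (a choice of scale) and $\|S\|_F^2\le\kappa Nk$.
5. $m'\ge m$ and $m'n\ln k=o(Nk)$.

Item 2 holds with probability tending to one for a normalized Gaussian matrix when $k\ell^2=o(n)$ [13]. If $n\le m=O(n)$, this only requires $k=o(n)$. Item 3 is the spread condition used in probabilistic combinatorics [14], and it holds for independent uniformly chosen $k$-sets. Subject to item 4, the values may be dependent, nonstationary or nonnegative, and may even be chosen after $\Omega$ has been seen. Item 5 asks that the active source values outnumber the entries of the basis matrix by more than a logarithmic factor.

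Section 2 states the main theorem and constructs good basis matrices. Section 3 proves that no basis matrix does better. Section 4 derives the threshold for BSS, Section 5 treats penalized sparse coding, and Section 6 concludes.

## 2 Sparse representation with an overestimated basis matrix

Consider the problem

$$J(m')=\min\|C\|_1,\quad\text{subject to } BC=X,\quad B=[b_1,\dots,b_{m'}],\quad \|b_j\|_2=1. \tag{2}$$

The minimum is over both $B$ and $C=[c_{jt}]$, and it is attained by compactness. Fix any sequence $\eta\to0$. A pair $(B,C)$, where $B$ has $m'$ unit columns, is called *near-optimal* if

$$\|BC-X\|_F\le\eta\|X\|_F,\qquad \|C\|_1\le(1+\eta)J(m').$$

Below, "w.h.p." means with probability tending to one. All $o(\cdot)$ bounds are deterministic and uniform over the pairs concerned. Inequalities are asserted far enough along the sequence.

Put $m_r=kp^{-r}=m^r/k^{r-1}$, so that $m_1=m$ and $m_2=m^2/k$. We distinguish two cases.

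**(a)** $r\ge1$ is a fixed integer and $m'/m_{r+1}\to0$. If $r\ge2$, also $m'/m_r\to\infty$.

**(b)** $r:=\ln(m'/k)/\ell\to\infty$ and $r=o(k)$. In this case we also require $k\|s_t\|_2^2\le\kappa\|s_t\|_1^2$ for every $t$.

**Theorem 1** *Under Assumption 1, in case (a) or (b), the following hold w.h.p.*

*1. $J(m')=(1+o(1))\,\|S\|_1/\sqrt r$.*

*2. For every near-optimal $(B,C)$, all but a fraction $o(1)$ of $\|C\|_1$ comes from entries $c_{jt}$ for which*

$$\Big\|\,b_j-\frac1{\sqrt{|I|}}\sum_{i\in I}\pm a_i\Big\|_2=o(1) \tag{3}$$

*for some signs and some $I\subset\Omega_t$ with $|I|=(1+o(1))r$. In case (a), $|I|=r$.*

**Remark 1:** Take $k=\sqrt m$. The columns in use are single true columns for $m'\ll m^{3/2}$, pairs between $m^{3/2}$ and $m^2$, and triples between $m^2$ and $m^{5/2}$. Within each range, enlarging the basis gains nothing to first order. Pairs take over when the basis can still hold only a vanishing fraction of all pairs.

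We begin with the upper bound. Call $s_t$ *$R$-flat* if $k\|s_t\|_2^2\le R\|s_t\|_1^2$.

**Lemma 1** *Let $1\le u\le K$ and $D\ge1$ be integers, and let $R\ge1$. There is a factorization $X=BC$, where $B=[A,\triangle A]$ has $m+D$ unit columns, with*

$$\|C\|_1\le\|S\|_1\left(\sqrt{(1+\delta)\Big(\frac1u+\frac Rk\Big)}+\sqrt{\frac{k(2R/p)^u}{D}}\right)+\sum_{s_t\text{ not }R\text{-flat}}\|s_t\|_1 .$$

*Proof.* For $j=1,\dots,D$, draw independently a $u$-tuple of independent uniform elements of $\{\pm e_1,\dots,\pm e_m\}$, and let $f_j$ be its sum. The extra columns are $Af_j/\|Af_j\|_2$. If $f_j=0$, use any unit vector.

Fix a nonzero $R$-flat column $s$. Let $\pi$ put mass $|s_i|/\|s\|_1$ on $\operatorname{sign}(s_i)e_i$. Let $w_j$ be the likelihood ratio of $\pi^{\otimes u}$ to the uniform law, evaluated at the $j$th tuple. Set

$$\hat s=\frac{\|s\|_1}{uD}\sum_{j=1}^Dw_jf_j .$$

Then $E\hat s=s$, and $\hat s$ vanishes outside the support of $s$. We have $\|f_j\|_2\le u$ and $Ew_j^2=(2m\|s\|_2^2/\|s\|_1^2)^u\le(2R/p)^u$. Therefore

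$$E\|\hat s-s\|_1\le\big(kE\|\hat s-s\|_2^2\big)^{1/2}\le\|s\|_1\sqrt{k(2R/p)^u/D}.$$

Under $\pi^{\otimes u}$, the mean of $\|f_j\|_2^2$ is $u+u(u-1)\|s\|_2^2/\|s\|_1^2\le u+u^2R/k$. Representing $A\hat s$ by the extra columns thus has expected cost at most $\|s\|_1\sqrt{(1+\delta)(1/u+R/k)}$.

Use the columns of $A$ to represent $A(s-\hat s)$, and also $As_t$ for every $s_t$ that is not flat. Sum over $t$ and choose a realization whose cost is at most its expectation. ∎

This gives

$$J(m')\le(1+o(1))Nk/\sqrt r. \tag{4}$$

For $r=1$, use the true factorization. Otherwise take $D=m'-m\ge m'/2$.

In case (a), take $u=r$ and let $R\to\infty$ slowly. Then $k(2R/p)^r/D=(2R)^rm_r/D\to0$. The columns that are not flat contribute at most $\sqrt{k/R}\sum_t\|s_t\|_2\le Nk\sqrt{\kappa/R}$.

In case (b), take $R=\kappa$ and $u=\lfloor(1-\ell^{-1/2})r\rfloor$. All columns are flat, and

$$k(2\kappa/p)^u/D\le2\exp\big(r\ln(2\kappa)-r\sqrt\ell\big)=o(1/r).$$

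## 3 Comparison with an arbitrary basis matrix

A competing basis may depend on the data, and it may contain dense or nearly parallel columns with large cancelling coefficients. We show that, even so, each of its columns effectively contributes to at most about $r$ active sources in each sample.

Splitting $I\subset[m]$ into sets of size at most $K$ gives

$$\sum_{i\in I}\langle a_i,x\rangle^2\le2\lceil|I|/K\rceil\,\|x\|_2^2. \tag{5}$$

In particular,

$$p\|A^Tx\|_2^2\le\frac{4k}K\|x\|_2^2,\qquad p\|A^Tx\|_1\le\frac{2k}{\sqrt K}\|x\|_2. \tag{6}$$

Let $g=\lceil\ell^2\rceil$. In case (a), put $\rho=r$ and let the integer $h\le g$ tend to infinity slowly. In case (b), put $\rho=h=\lceil(1+\ell^{-1/2})r\rceil$. In both cases $\rho\sim r$, $\rho\le k$ and $\ln(m'/k)\le2\rho\ell$. Moreover,

$$\xi:=\binom h{\rho+1}(e\kappa p)^{\rho+1}+\sum_{u\ge\rho+2}(e^2g\kappa p)^u\quad\text{satisfies}\quad m'\xi=o(k). \tag{7}$$

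In case (a), this holds because $g^{r+2}p\to0$, so that $m'\xi/k=O(h^{r+1}m'/m_{r+1})$. In case (b), the first term vanishes and

$$\ln(m'\xi/k)\le r\ell-(1+\ell^{-1/2})\,r\,(\ell-O(\ln\ell))\to-\infty.$$

Fix a $(1/k)$-net $\mathcal N$ of the unit sphere of $R^n$ with $|\mathcal N|\le(3k)^n$. For $b\in\mathcal N$, rank the indices $i$ by decreasing $|\langle a_i,b\rangle|$, breaking ties in a fixed way. Let $T_u(b)$ be the set of indices of rank at most $u$. Call $I\subset[m]$ *thin for $b$* if

$$|I\cap T_h(b)|\le\rho,\qquad |I\cap T_{gu}(b)|<u\quad\text{for all integers }u\ge\rho+2 .$$

Subsets of thin sets are thin.

**Lemma 2** *W.h.p., for every choice of $m'$ vectors from $\mathcal N$, there is $\Omega^1\subset\Omega$ with $|\Omega\setminus\Omega^1|=o(Nk)$ such that each $\Omega^1_t$ is thin for all these vectors.*

*Proof.* Fix $b$ and $t$. If $|\Omega_t\cap T_{gu}|\ge u$ for some $u\ge\rho+2$, take the largest such $u$. By maximality the intersection has exactly $u$ elements, and we delete them. If there is no such $u$, then $|\Omega_t\cap T_h|\le\rho+1$, and we delete this intersection when equality holds. In either case the remaining set is thin for $b$.

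The number $d_t(b)$ of deleted elements satisfies

$$e^{d_t(b)}\le1+e^{\rho+1}\sum_{\substack{I\subset T_h\\|I|=\rho+1}}\mathbf 1_{I\subset\Omega_t}+\sum_{u\ge\rho+2}e^u\sum_{\substack{I\subset T_{gu}\\|I|=u}}\mathbf 1_{I\subset\Omega_t}.$$

Multiply over $t$ and expand. Every term is a nonnegative multiple of an indicator $\mathbf 1_{\Gamma\subset\Omega}$. Item 3 of Assumption 1 and the bound $\binom{gu}u\le(eg)^u$ give

$$E\exp\sum_td_t(b)\le(1+\xi)^N.$$

By Markov's inequality and a union bound, with probability at least $1-1/k$,

$$\sum_td_t(b)\le N\xi+\ln(k|\mathcal N|)\quad\text{for all }b\in\mathcal N.$$

The union of the deletions for any $m'$ vectors has size at most $m'N\xi+m'(n+1)\ln(3k)$. This is $o(Nk)$ by (7) and item 5. ∎

The next lemma is the main step. It depends on the sources only through $\Omega$. Its proof uses the sorting into blocks familiar from compressed sensing [15] and a form of Maurey's sparsification argument [16].

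**Lemma 3** *Fix $R\ge1$. W.h.p. the following holds for every $B$ with $m'$ unit columns and every $C$ with*

$$\|C\|_1\le RNk/\sqrt\rho,\qquad\|BC\|_F^2\le RNk .$$

*Put $W=A^TBC$. There are sets $I_{jt}\subset\Omega_t$ with $|I_{jt}|\le\rho$ such that*

$$V_{it}:=\sum_{j:\ i\in I_{jt}}c_{jt}\langle a_i,b_j\rangle\quad\text{satisfies}\quad\|W_\Omega-V\|_1=o(Nk).$$

*Proof.* Fix $\epsilon>0$. Choose $b_j'\in\mathcal N$ within $1/k$ of $b_j$, let $B'$ be the resulting matrix, and take $\Omega^1$ from Lemma 2. Put $H_j=T_{g(\rho+2)}(b_j')$. Let $z_j$ be $A^Tb_j'$ with the entries in $H_j$ set to zero, and let $Z=[z_1,\dots,z_{m'}]C$. We will show that $Z$ is small on most of $\Omega$.

*Step 1: $Z$ is small on average over all positions.* Since $|H_j|\le3g\rho$ and $\rho\le K$, (5) gives $\sum_{i\in H_j}|\langle a_i,b_j'\rangle|\le5g\sqrt\rho$. Hence, by (6),

$$\begin{aligned}p\|Z\|_1&\le p\|W\|_1+p\|A^T(B'-B)C\|_1+5pg\sqrt\rho\,\|C\|_1\\&\le Nk\big(2\sqrt{Rk/K}+2R/\sqrt K+5pgR\big).\end{aligned}$$

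Thus $\|Z\|_1=o(mN)$.

*Step 2: $Z$ is close to a member of a small family.* Put $v=2/g+4k/K$, so that $v\ell\to0$. We claim that, for all $j$ and $t$,

$$p\|z_j\|_2^2\le v,\qquad\sum_{i\in\Omega_t^1}(z_j)_i^2\le v. \tag{8}$$

The first bound follows from (6). For the second, let $\beta_1\ge\beta_2\ge\cdots$ be the sorted values $|\langle a_i,b_j'\rangle|$, continued by zeros. In rank order, the $u$th element of $\Omega_t^1\setminus H_j$ has rank greater than $gu$. This follows from the definition of $H_j$ for $u\le\rho+2$, and from thinness for larger $u$. By (5), the sum in (8) is at most

$$\sum_{u\le k}\beta_{gu}^2\le\frac1g\sum_{w\le gk}\beta_w^2\le\frac2g+\frac{2k}K.$$

Let $L=\sqrt{\rho\ell/v}$. Round the entries of $C$ independently and without bias to adjacent integer multiples of $L$. Call the result $C'$, and put $Z'=[z_1,\dots,z_{m'}]C'$. We have $E|c_{jt}'|=|c_{jt}|$ and $\operatorname{Var}c_{jt}'\le L|c_{jt}|$. By (8), each of $\|(Z'-Z)_{\Omega^1}\|_F^2$ and $p\|Z'-Z\|_F^2$ has mean at most $Lv\|C\|_1\le R\sqrt{v\ell}\,Nk$. By Markov's inequality, some rounding satisfies

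$$\|C'\|_1\le4\|C\|_1,\qquad\|(Z'-Z)_{\Omega^1}\|_F^2=o(Nk),\qquad\|Z'-Z\|_F^2=o(mN). \tag{9}$$

The integer matrix $C'/L$ has $l^1$ norm at most $Q=\lceil4RNk\sqrt{v\ell}/(\rho\ell)\rceil$. The number of such matrices is at most

$$\binom{2m'N+Q}Q\le\big(e(1+2m'N/Q)\big)^Q .$$

Since $2m'N/Q\le(m'/k)\rho\sqrt{\ell g}$, the logarithm of this number is

$$O(Q\rho\ell)=O(Nk\sqrt{v\ell}+\rho\ell)=o(Nk).$$

Here we used $\rho\le k$ and $\ell\le m'=o(N)$, the latter by item 5 and $n\ge K\ge k$.

By item 5 there are also only $e^{o(Nk)}$ choices of $B'$. Thus $Z'$ belongs to a family of $e^{o(Nk)}$ matrices that does not depend on $\Omega$.

*Step 3: $Z$ is small on most of $\Omega$.* Step 1 and (9) give $\|Z'\|_1=o(mN)$. So the set $F=\{(i,t):|Z'_{it}|>\epsilon\}$ has at most $\alpha mN$ elements, for a deterministic $\alpha\to0$. For any fixed set $F$ of at most this size, and $u=\lceil\epsilon Nk\rceil$,

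$$P(|F\cap\Omega|\ge u)\le\binom{|F|}u(\kappa p)^u\le(e\kappa\alpha/\epsilon)^u\le e^{-\epsilon Nk}.$$

Take a union bound over the members of the family with $|F|\le\alpha mN$. W.h.p. all of them have $|F\cap\Omega|\le\epsilon Nk$.

By (9), $|Z'_{it}-Z_{it}|>\epsilon$ at only $o(Nk)$ positions of $\Omega^1$. Consequently

$$\Omega^2:=\{(i,t)\in\Omega^1:|Z_{it}|\le2\epsilon\}\quad\text{satisfies}\quad|\Omega\setminus\Omega^2|\le2\epsilon Nk.$$

*Step 4: choice of the sets.* By thinness, $|\Omega_t^2\cap H_j|\le\rho+1$. Let $I_{jt}$ be this set, with its last element in rank order removed if it has $\rho+1$ elements. A removed element $i$ has rank greater than $h$, so (5) gives $|\langle a_i,b_j'\rangle|\le\sqrt{2/h+2/K}$.

For $(i,t)\in\Omega^2$,

$$W_{it}-V_{it}=\sum_{j:\ i\notin I_{jt}}c_{jt}\langle a_i,b_j-b_j'\rangle+\sum_{j:\ i\in H_j\setminus I_{jt}}c_{jt}\langle a_i,b_j'\rangle+Z_{it}.$$

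Summed in absolute value over $\Omega^2$, the three terms are at most $\sqrt{2/k}\,\|C\|_1$, $\sqrt{2/h+2/K}\,\|C\|_1$ and $2\epsilon Nk$, respectively.

Outside $\Omega^2$, $V$ vanishes. By (5), $\|W_\Omega\|_F^2\le2RNk$, so the Cauchy–Schwarz inequality gives $\|W_{\Omega\setminus\Omega^2}\|_1\le2\sqrt{\epsilon R}\,Nk$. Altogether,

$$\|W_\Omega-V\|_1\le\big(2\epsilon+2\sqrt{\epsilon R}+o(1)\big)Nk .$$

This holds w.h.p. for each fixed $\epsilon$, and hence for some sequence $\epsilon\to0$. ∎

*Proof of Theorem 1.* Let $(B,C)$ be near-optimal. By (4), Lemma 3 applies with $R=2\kappa$. By item 2 of Assumption 1,

$$\|W_\Omega-S\|_F\le\delta\|S\|_F+\sqrt2\,\|BC-X\|_F=o(\sqrt{Nk}).$$

Since $|\Omega|\le Nk$, this bound, Lemma 3 and (4) give

$$\|V-S\|_1=o(Nk),\qquad\sqrt\rho\,\|C\|_1\le\|S\|_1+o(Nk). \tag{10}$$

Put $\gamma_{jt}=\sum_{i\in I_{jt}}|\langle a_i,b_j\rangle|$. Then $\gamma_{jt}=\langle b_j,Af_{jt}\rangle$ for a sign vector $f_{jt}$ with support $I_{jt}$, so $\gamma_{jt}\le\sqrt{(1+\delta)|I_{jt}|}$. Hence

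$$\|S\|_1-o(Nk)\le\|V\|_1\le\sum_{j,t}|c_{jt}|\gamma_{jt}\le\sqrt{(1+\delta)\rho}\,\|C\|_1\le\|S\|_1+o(Nk). \tag{11}$$

Applied to a minimizer of (2), this proves part 1.

By (11), the nonnegative terms $|c_{jt}|\big(\sqrt{(1+\delta)\rho}-\gamma_{jt}\big)$ have sum $o(Nk)$. So there is $\zeta\to0$ such that

$$\gamma_{jt}\ge(1-\zeta)\sqrt\rho \tag{12}$$

except on entries of total absolute value $o(Nk/\sqrt\rho)=o(\|C\|_1)$. Where (12) holds, we have $(1-\zeta)^2\rho/(1+\delta)\le|I_{jt}|\le\rho$ and

$$\big\|b_j-Af_{jt}/\sqrt{|I_{jt}|}\big\|_2^2\le1+(1+\delta)-2(1-\zeta)=\delta+2\zeta .$$

This proves part 2. ∎

## 4 Blind source separation with an overestimated source number

Two copies of a column can share a source at no cost, so nearly parallel columns must be merged. The following rule uses neither $A$ nor $m$. Let $d(b,b')=\min\|b\pm b'\|_2$. The *weight* of $b_j$ is the $l^1$ norm of row $j$ of $C$.

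**Algorithm outline 1:**

*Step 1.* Among the remaining columns, choose $b$ to maximize the total weight of the remaining columns $b_j$ with $d(b,b_j)\le1/2$. These columns form a group.

*Step 2.* Output the sum of their rows of $C$, with row $j$ multiplied by $\operatorname{sign}\langle b,b_j\rangle$.

*Step 3.* Remove the group, and return to Step 1 if any column remains. End

**Theorem 2** *Let Assumption 1 hold.*

*1. Suppose $m'=o(m^2/k)$. W.h.p., for every near-optimal pair, the output of Algorithm 1 can be written as $[\tilde S^T,\triangle S^T]^T$, up to the order and signs of rows and the addition of zero rows, with*

$$\|\tilde S-S\|_1+\|\triangle S\|_1=o(\|S\|_1).$$

*If every row of $S$ has $l^1$ norm at least a fixed positive multiple of $Nk/m$, then all but $o(m)$ columns of $A$ lie within $o(1)$ of a column of $B$, up to sign.*

*2. Suppose $m'\ge\theta m^2/k$ for a fixed $\theta\in(0,1/2]$. W.h.p., every near-optimal pair has*

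$$\|C\|_1\le\Big(1-\frac{\theta}{500\kappa^2}\Big)\|S\|_1 .$$

*Hence every estimate obtained from $C$ by changing signs, merging disjoint groups of rows and deleting rows has relative $l^1$ error at least $\theta/(500\kappa^2)$.*

*Proof.* 1. This is case (a) with $r=1$. With $\zeta$ as in (12), put $G_i=\{j:|\langle a_i,b_j\rangle|\ge1-\zeta\}$. These sets are disjoint, because $d(a_i,a_{i'})\ge\sqrt{2(1-\delta)}$ for $i\ne i'$. Call a column *stray* if it belongs to none of them. By (12), the stray columns have total weight $o(Nk)$. Define

$$\hat S_{it}=\sum_{j\in G_i}\operatorname{sign}\langle a_i,b_j\rangle\,c_{jt}.$$

An entry satisfying (12) has $I_{jt}=\{i\}$ with $j\in G_i$, and its contributions to $\hat S$ and $V$ differ by at most $\zeta|c_{jt}|$. Any other entry contributes at most $|c_{jt}|$ to each. So (10) gives $\|\hat S-S\|_1=o(Nk)$. In particular, the sources with empty $G_i$ have total $l^1$ norm $o(Nk)$, which proves the assertion about the columns of $A$.

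A group has diameter at most $1$, so it meets at most one $G_i$. Assign to source $i$ the first group that meets $G_i$, or a zero row if $G_i$ is empty. On $G_i$, the signs used in Step 2 agree with those in $\hat S$ up to one common sign.

When this group was formed, any member of $G_i$ could have been chosen as $b$ and would have collected all of $G_i$. The weight of $G_i$ missed by the group is therefore at most the stray weight inside the group. It follows that $\|\tilde S-\hat S\|_1+\|\triangle S\|_1$ is at most three times the total stray weight.

2. Let $M_t=\{i:|s_{it}|\ge1/2\}$. These entries have total absolute value at least $Nk/2$. By item 4 and the Cauchy–Schwarz inequality, $\sum_t|M_t|\ge Nk/(4\kappa)$.

Add to $A$ the random columns of Lemma 1, with $u=2$ and $D=\lfloor\theta m^2/k\rfloor-m$. Call a drawn pair *usable* for $t$ if its indices are distinct, lie in $M_t$, and carry the signs of $s_t$. This has probability $|M_t|(|M_t|-1)/(2m)^2$.

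Given a usable pair, any other specified pair is usable and shares an index with it with probability at most $k/m^2$. Since $Dk/m^2\le1/2$, the expected number of usable pairs that meet no other usable pair, summed over $t$, is at least

$$\frac D{8m^2}\sum_t|M_t|(|M_t|-1)\ge(1-o(1))\frac{\theta Nk}{128\kappa^2}.$$

For each such pair $f$, move $f/2$ from $s_t$ to the corresponding new column. This saves at least $1-\frac12\sqrt{2(1+\delta)}>0.29$. Since $0.29/128>1/500$, the bound on $\|C\|_1$ follows. The listed operations do not increase the $l^1$ norm, which gives the last assertion. ∎

Theorem 2 also applies when the basis comes from another method, such as the clustering stage in [1]. No nonconvex problem then has to be solved.

**Corollary 1** *Let Assumption 1 hold with $m'=o(m^2/k)$, and let $\eta\to0$. W.h.p. the following holds for every $\bar A=[\tilde A,\triangle A]$ with $m'$ unit columns and $\|(\tilde A-A)S\|_F\le\eta\|X\|_F$. Every solution of the convex problem*

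$$\min\|C\|_1,\quad\text{subject to }\|\bar AC-X\|_F\le\eta\|X\|_F,$$

*satisfies the conclusions of part 1 of Theorem 2, with $B=\bar A$.*

*Proof.* The matrix $[S^T,0]^T$ is feasible. By Theorem 1, $\|C\|_1\le\|S\|_1=(1+o(1))J(m')$, so $(\bar A,C)$ is near-optimal for a suitable tolerance sequence. ∎

**Remark 2:** For $\tilde A=A$ and $\eta=0$, this is the linear program in Theorem 4 of [1]. The extra columns are arbitrary and may depend on the data. Some restriction on their number is necessary, and $o(m^2/k)$ cannot be relaxed: the matrix constructed in part 2 of Theorem 2 contains $A$ exactly.

## 5 An application to penalized sparse coding

In sparse coding, the equality constraint is usually replaced by a penalty. For fixed $\lambda>0$, consider

$$\min\ \tfrac12\|X-BC\|_F^2+\lambda\|C\|_1,\quad\text{subject to }\|b_j\|_2=1,\ j=1,\dots,m'. \tag{13}$$

Put $\tau=\lambda/\sqrt r$ and $\Psi(U)=\frac12\|S-U\|_F^2+\tau\|U\|_1$. The minimizer of $\Psi$ is the soft-thresholded matrix $S^\tau$, with entries $\operatorname{sign}(s_{it})(|s_{it}|-\tau)_+$.

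**Theorem 3** *Under Assumption 1, in case (a), w.h.p. the optimal value of (13) is $\Psi(S^\tau)+o(Nk)$, and every minimizer has the following properties.*

*1. $\sqrt r\,\|C\|_1=\|S^\tau\|_1+o(Nk)$.*

*2. Relation (3) holds with $I\subset\Omega_t$ and $|I|=r$, except on entries of total absolute value $o(Nk)$.*

*3. If $r=1$, Algorithm 1 recovers $S^\tau$ with $l^1$ error $o(Nk)$, in the sense of Theorem 2.*

*Proof.* The argument for (4), applied to $S^\tau$, gives a factorization of $AS^\tau$ of cost at most $\|S^\tau\|_1/\sqrt r+o(Nk)$. So the optimal value is at most $\Psi(S^\tau)+o(Nk)$.

Comparison with $C=0$ shows that a minimizer has $\lambda\|C\|_1\le\frac12\|X\|_F^2$ and $\|BC\|_F\le2\|X\|_F$. Thus Lemma 3 applies with a constant $R$. Item 2 of Assumption 1 and the bound $\|V\|_1\le\sqrt{(1+\delta)r}\,\|C\|_1$ give

$$\|X-BC\|_F^2\ge\|S-W_\Omega\|_F^2-o(Nk),\qquad\lambda\|C\|_1\ge\tau\|W_\Omega\|_1-o(Nk). \tag{14}$$

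By strong convexity, the optimal value is therefore at least

$$\Psi(W_\Omega)-o(Nk)\ge\Psi(S^\tau)+\tfrac12\|W_\Omega-S^\tau\|_F^2-o(Nk).$$

This determines the value. It also shows that $\|W_\Omega-S^\tau\|_F^2=o(Nk)$, and that both inequalities in (14) are equalities up to $o(Nk)$. Hence (10) holds with $S^\tau$ in place of $S$. The deductions from (10) in the proofs of Theorems 1 and 2 now give the three properties, with errors measured against $Nk$. ∎

## 6 Concluding remarks

Under Assumption 1, overestimating the source number as recommended in [1] is harmless exactly when the factor $m'/m$ is of smaller order than $m/k$. Past that point the $l^1$ criterion prefers composite columns, even for statistically independent sources. Each further factor $m/k$ in the basis size adds one source to the columns in use. Since this describes the global optimum, it cannot be removed by more samples or a better optimizer.

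The results are asymptotic, and recovery is measured in relative $l^1$ error. We do not give an efficient algorithm for the nonconvex problems (2) and (13). Two questions remain: the limiting cost when $m'/m_r$ tends to a positive constant for some $r\ge2$, and whether exact minimizers with $m'=o(m^2/k)$ contain every column of $A$ exactly when the sources have comparable strength.
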